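\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{VAR}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RSupp}{\mathrm{RSupp}}

\begin{document}
\title{A short proof of confidence-constrained joint sparsity recovery under the Poisson noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Chunikhina, Raich, and Nguyen on exact recovery of a row sparsity pattern from Poisson counts. In the least squares (LS) framework, one variance computation yields a confidence radius that is linear in the total count. In the maximum likelihood (ML) framework, entrywise square roots place the confidence set inside an LS confidence set, which replaces four lemmas and Pinsker's inequality. The proof also halves the LS failure probability and weakens the ML recovery condition. We show by counterexample that a set inclusion and the decimal constants in the original statements need correction.
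\end{abstract}

\section{Introduction}

\subsection{Background}

The multiple measurement vector problem asks for several sparse vectors with a common support, given noisy linear measurements of each. Chunikhina, Raich, and Nguyen \cite{CRN} studied this problem for Poisson counts. Their estimator has the fewest nonzero rows in a confidence set, which is defined by the squared error (LS) or by the I-divergence (ML). Their main results \cite[Theorems 1 and 2]{CRN} say that, under the restricted isometry property (RIP), it finds the true row support once every nonzero row is large enough. We know of no later proof of these results.

When the noise has a known Euclidean bound, stability of the sparsest feasible solution follows from the triangle inequality. This argument is found in Donoho, Elad, and Temlyakov \cite{DET}; see also \cite[Theorem 4]{BJ} and \cite[Theorem 4]{DN}. The work in the Poisson case is to obtain such a bound from the data.

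In \cite{CRN}, the LS bound comes from two deviation inequalities, one for the residual and one for the total count. The second is inverted to estimate the unknown total intensity, and a union bound joins the two. For the ML bound, each column is split into its mass and its normalized shape. Pinsker's inequality controls the shape, a two-case analysis of a logarithmic inequality controls the mass, and the two estimates are then recombined \cite[Lemmas 1--4]{CRN}.

We use two familiar tools instead. The first is to subtract the count from the squared residual. The statistic $(y-\lambda)^2-y$ is the second Poisson--Charlier polynomial and is common in distribution testing, e.g., \cite{VV}. The second is the classical bound of the squared Hellinger distance by the Kullback--Leibler divergence, see \cite[proof of Lemma 5.35]{vdV}. In Poisson compressed sensing, Raginsky et al.\ \cite[Lemma C.1]{Rag} pass from square roots of intensities to an $\ell_1$ bound, and Garg et al.\ \cite{Garg} build a constraint from a square-root transform.

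\subsection{Our contributions}

The present paper does the following: 1) it obtains the LS radius from one deviation inequality in which the unknown intensity cancels, so that no inversion or union bound is needed; 2) it reduces the ML framework to the LS framework using only $\log t\le t-1$, without normalizing or separating the columns; and 3) it deduces both recovery theorems, with failure probability $p/2$ in place of $p$ for LS, and with the largest count in place of the total count in the ML condition.

The two remaining steps, the RIP estimate and the choice of the ML radius, follow \cite{CRN} and are proved again here. No result of \cite{CRN} is assumed. Section \ref{sec:disc} explains the two corrections to the original statements.

\subsection{Notations}

\begin{itemize}
\item A matrix $X$ has columns $x_i$ and Frobenius norm $\|X\|_F$. The product $\circ$ and square roots of matrices are entrywise.
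\item $\RSupp(X)$ is the set of indices of the nonzero rows of $X$, and $\|X\|_{R^0}$ is its size. For $X\neq0$, $\gamma(X)$ is the smallest $\ell_2$ norm of a nonzero row.
\item For $y,b>0$ the I-divergence is $I(y||b)=y\log(y/b)+b-y$. We set $I(0||b)=b$ for $b\ge0$ and $I(y||0)=+\infty$ for $y>0$. For vectors and matrices, $I$ is summed over the entries.
\end{itemize}

\section{Problem formulation: row sparsity recovery from Poisson counts}

The following assumptions hold throughout. The unknown matrix $\tilde X\in\mathbb{R}_+^{K\times N}$ has $s\ge1$ nonzero rows. The mixing matrices $A_1,\dots,A_N\in\mathbb{R}_+^{M\times K}$ are given, and we write $\A(X)=[A_1x_1,\dots,A_Nx_N]$. We observe an $M\times N$ matrix $Y$ with independent entries
\[
y_i(j)\sim\mathrm{Poisson}(\lambda_i(j)),\qquad \lambda_i=A_i\tilde x_i.
\]
Only the lower half of the $2s$-RIP is needed: for some $\delta_{2s}<1$,
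\begin{equation}\label{rip}
(1-\delta_{2s})\|v\|_2\le\|A_iv\|_2
\end{equation}
for all $i$ and all $v$ with at most $2s$ nonzero entries. The total count, the largest count, the total intensity, and the residual are
\[
\psi=\sum_{i,j}y_i(j),\qquad m=\max_{i,j}y_i(j),\qquad \Lambda=\sum_{i,j}\lambda_i(j),\qquad r(X)=\|\A(X)-Y\|_F.
\]

The LS and ML confidence sets are
\[
S_{\epsilon_{LS}}=\{X\ge0: r(X)^2\le\epsilon_{LS}\},\qquad
S_{\epsilon_{ML}}=\{X\ge0: I(Y||\A(X))\le\epsilon_{ML}\}.
\]
The confidence-constrained row sparsity minimization problems of \cite{CRN}, called LSCC-RSM and MLCC-RSM, minimize $\|X\|_{R^0}$ over these two sets.

\section{Exact recovery: Theoretical guarantees}

We first define recovery, then state four propositions and the two theorems that follow from them. The proofs are collected in the Appendix.

\begin{Def}\label{def:rec}
A set $S$ of matrices \emph{recovers} $\tilde X$ if it contains $\tilde X$ and
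\begin{itemize}
\item[(a)] every $X\in S$ with $\|X\|_{R^0}\le s$ satisfies $\|X-\tilde X\|_F<\gamma(\tilde X)$;
\item[(b)] every minimizer $X^*$ of $\|\cdot\|_{R^0}$ over $S$ satisfies $\|X^*\|_{R^0}=s$ and $\RSupp(X^*)=\RSupp(\tilde X)$.
\end{itemize}
\end{Def}

\begin{prop}[Recovery from small residuals]\label{prop:rec}
If $\tilde X\in S$ and $r(X)+r(\tilde X)<(1-\delta_{2s})\gamma(\tilde X)$ for all $X\in S$, then $S$ recovers $\tilde X$.
\end{prop}

Thus we need a set that contains $\tilde X$ and on which $r$ is small. The next two propositions provide the first property.

\begin{prop}[Linear radius for the LS framework]\label{prop:LS}
For every $k>0$, with probability at least $1-\frac{1}{1+k^2}$,
\begin{equation}\label{linear}
r(\tilde X)^2\le\psi+\sqrt2\,k\left(\psi+\frac{k^2}{2}\right).
\end{equation}
\end{prop}

\begin{prop}[Radius for the ML framework]\label{prop:ML}
For $y\sim\mathrm{Poisson}(\lambda)$, the numbers
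\[
\mu_*=\sup_{\lambda\ge0}\E[I(y||\lambda)],\qquad v_*=\sup_{\lambda\ge0}\Var[I(y||\lambda)]
\]
are finite. Let $C_\mu\ge\mu_*$, $C_{\sigma^2}\ge v_*$, $p\in(0,1)$, and
\begin{equation}\label{epsML}
\epsilon_{ML}=C_\mu MN+\sqrt{\frac1p-1}\,\sqrt{C_{\sigma^2}MN}.
\end{equation}
Then $\Prob(\tilde X\in S_{\epsilon_{ML}})\ge1-p$.
\end{prop}

On the LS set, $r$ is small by definition. For the ML set we have the following bound.

\begin{prop}[The ML set lies in an LS set]\label{prop:root}
Every $X\in S_{\epsilon_{ML}}$ satisfies $r(X)\le2\sqrt{m\epsilon_{ML}}+\epsilon_{ML}$.
\end{prop}

We now state the theorems. As in \cite{CRN}, their conditions on $\gamma(\tilde X)$ involve the random matrix $Y$. The stated probability therefore applies to the whole implication.

\begin{thm}[Exact recovery for LSCC-RSM]\label{thm:LS}
Let $p\in(0,1)$, $k=\sqrt{2/p-1}$, and take the radius of \cite{CRN},
\begin{equation}\label{epsLS}
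\epsilon_{LS}=\psi+\frac{k^2}{2}+q+k\sqrt{2\psi^2+\psi(4k^2+1)+k^4+\frac{k^2}{2}+(4\psi+2k^2+1)q},
\end{equation}
where $q=\sqrt{\psi k^2+k^4/4}$. With probability at least $1-p/2$ the following holds: if
\[
\gamma(\tilde X)\ge\frac{2\sqrt{\epsilon_{LS}}}{1-\delta_{2s}},
\]
then $S_{\epsilon_{LS}}$ recovers $\tilde X$.
\end{thm}

\begin{thm}[Exact recovery for MLCC-RSM]\label{thm:ML}
Let $p\in(0,1)$. Let $\epsilon_{ML}$ be given by Proposition \ref{prop:ML}, or be any other positive radius with $\Prob(\tilde X\in S_{\epsilon_{ML}})\ge1-p$. With probability at least $1-p$ the following holds: if
\begin{equation}\label{new}
\gamma(\tilde X)>\frac{2\left(2\sqrt{m\epsilon_{ML}}+\epsilon_{ML}\right)}{1-\delta_{2s}},
\end{equation}
then $S_{\epsilon_{ML}}$ recovers $\tilde X$. Moreover, (\ref{new}) is implied by the condition of \cite[Theorem 2]{CRN}, which is
\begin{equation}\label{old}
\gamma(\tilde X)\ge\frac{2\sqrt{\sum_{i=1}^NT_i^2}}{1-\delta_{2s}},\qquad
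T_i=2\sqrt{2\epsilon_{ML}\|y_i\|_1}+\|y_i\|_1\,G\!\left(\frac{2\epsilon_{ML}}{\|y_i\|_1}\right),
\end{equation}
with $G(z)=\frac{1+\sqrt{2z}}{\sqrt{2z}}\left(z+\log(1+\sqrt{2z})-\sqrt{2z}\right)$. If $y_i=0$, then $T_i$ is given its limiting value $2\epsilon_{ML}$.
\end{thm}

At high counts the leading term of (\ref{old}) contains $\sqrt{2\psi}$ where that of (\ref{new}) contains $\sqrt m$. When the counts are also nearly equal, the new threshold is smaller by a factor close to $\sqrt{2MN}$.

\section{Discussion}\label{sec:disc}

Apart from these improvements, our statements differ from those of \cite{CRN} in two places. In both, the printed version is false when read literally. Counterexamples are given in Section \ref{ssec:counter}; they play no part in the proofs.

\subsection{The ball inclusion}

The theorems of \cite{CRN} place the entire confidence set in the Frobenius ball of radius $\gamma(\tilde X)$ about $\tilde X$. However, the set can extend far along the kernels of the $A_i$. The argument in \cite{CRN} establishes the inclusion for the minimizer. Definition \ref{def:rec}(a) asserts it for every member with at most $s$ nonzero rows.

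\subsection{The constants in the ML radius}

In \cite{CRN}, as here, $C_\mu$ and $C_{\sigma^2}$ are uniform bounds on the mean and the variance of $I(y||\lambda)$. The values $0.5801$ and $0.5178$ reported there come from a numerical evaluation, and neither is such a bound. The mean exceeds $0.58019$ at $\lambda=4/3$. The variance is about $0.60$ at $\lambda=3$; compare \cite[Eq.~(19)]{Kaastra}, which approximates the variance of $2I$. With $C_\mu$ exactly $0.5801$, support recovery itself can fail with probability tending to one.

We therefore specify the constants by their defining property. Numerically $\mu_*\approx0.5802$ and $v_*\approx0.60$, but no proof uses these decimals. We do not claim that (\ref{epsML}) has coverage $1-p$ when $C_{\sigma^2}<v_*$. The implication in Theorem \ref{thm:ML} holds for every positive radius, including the printed one, on the event $\tilde X\in S_{\epsilon_{ML}}$.

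\section{Conclusion}

Both recovery theorems reduce to the triangle inequality once the Euclidean residual is controlled. Subtracting a multiple of the total count gives this control in the LS framework, and taking square roots gives it in the ML framework.

\section{Appendix}

We use Cantelli's (one-sided Chebyshev) inequality: if $Z$ has finite variance and $k>0$, then
\begin{equation}\label{cantelli}
\Prob\left(Z\le\E[Z]+k\sqrt{\Var[Z]}\right)\ge1-\frac1{1+k^2}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:rec}}

Let $X\in S$ have at most $s$ nonzero rows. Every minimizer is of this kind, because $\tilde X\in S$. Applying (\ref{rip}) to each column,
\[
(1-\delta_{2s})\|X-\tilde X\|_F\le\|\A(X)-\A(\tilde X)\|_F\le r(X)+r(\tilde X)<(1-\delta_{2s})\gamma(\tilde X).
\]
This is (a). It shows that $X$ cannot vanish on any of the $s$ nonzero rows of $\tilde X$. As $X$ has at most $s$ nonzero rows, (b) follows. \qed

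\subsection{Proof of Proposition \ref{prop:LS}}

Put $a=\sqrt2\,k$. The second, third, and fourth central moments of $y\sim\mathrm{Poisson}(\lambda)$ are $\lambda$, $\lambda$, and $3\lambda^2+\lambda$. Hence $(y-\lambda)^2-(1+a)y$ has mean $-a\lambda$ and variance
\[
(2\lambda^2+\lambda)-2(1+a)\lambda+(1+a)^2\lambda=2\lambda^2+2k^2\lambda.
\]
Summing over the independent entries, $Z=r(\tilde X)^2-(1+a)\psi$ satisfies
\[
\E[Z]=-a\Lambda,\qquad \Var[Z]\le2\Lambda^2+2k^2\Lambda\le2\left(\Lambda+k^2/2\right)^2.
\]
Therefore $\E[Z]+k\sqrt{\Var[Z]}\le ak^2/2$, and (\ref{cantelli}) gives (\ref{linear}). \qed

\subsection{Proof of Proposition \ref{prop:ML}}

The Poisson Chernoff bounds state that $\Prob(y\ge n)\le e^{-I(n||\lambda)}$ for $n\ge\lambda$ and $\Prob(y\le n)\le e^{-I(n||\lambda)}$ for $0\le n\le\lambda$. They give $\Prob(I(y||\lambda)\ge t)\le2e^{-t}$, so $\mu_*\le2$ and $v_*\le4$.

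By independence, $I(Y||\A(\tilde X))$ has mean at most $C_\mu MN$ and variance at most $C_{\sigma^2}MN$. Apply (\ref{cantelli}) with $k=\sqrt{1/p-1}$. \qed

\subsection{Proof of Proposition \ref{prop:root}}

For $y,b>0$, the inequality $\log t\le t-1$ gives
\[
I(y||b)=b-y-2y\log\sqrt{b/y}\ \ge\ b+y-2\sqrt{by}=\big(\sqrt b-\sqrt y\big)^2.
\]
The resulting bound is immediate if $y=0$ or $b=0$. Thus $D=\sqrt{\A(X)}-\sqrt Y$ satisfies $\|D\|_F^2\le\epsilon_{ML}$. Since $\A(X)-Y=2\sqrt Y\circ D+D\circ D$, we obtain $r(X)\le2\sqrt m\,\|D\|_F+\|D\|_F^2\le2\sqrt{m\epsilon_{ML}}+\epsilon_{ML}$. \qed

\subsection{Proof of Theorem \ref{thm:LS}}

The expression under the root in (\ref{epsLS}) exceeds $2\psi^2+2k^2\psi+k^4/2=2(\psi+k^2/2)^2$. So $\epsilon_{LS}$ exceeds the right side of (\ref{linear}), and $r(\tilde X)<\sqrt{\epsilon_{LS}}$ with probability at least $1-\frac1{1+k^2}=1-p/2$. On this event $\tilde X\in S_{\epsilon_{LS}}$, and $r(X)+r(\tilde X)<2\sqrt{\epsilon_{LS}}$ for all $X\in S_{\epsilon_{LS}}$. Apply Proposition \ref{prop:rec}. \qed

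\subsection{Proof of Theorem \ref{thm:ML}}

On the event $\tilde X\in S_{\epsilon_{ML}}$, Proposition \ref{prop:root} gives $r(X)+r(\tilde X)\le2(2\sqrt{m\epsilon_{ML}}+\epsilon_{ML})$ for all $X\in S_{\epsilon_{ML}}$. Under (\ref{new}), Proposition \ref{prop:rec} applies.

To compare the two conditions, put $u=\sqrt{2z}$. Then
\begin{equation}\label{G}
G(z)=\frac{1+u}{u}\int_0^u\frac{t^2}{1+t}\,dt\ \ge\ \frac1u\int_0^ut^2\,dt=\frac{2z}{3}.
\end{equation}
For a column $y_i$ containing the largest count, this yields
$T_i\ge2\sqrt{2m\epsilon_{ML}}+\frac43\epsilon_{ML}>2\sqrt{m\epsilon_{ML}}+\epsilon_{ML}$.
Hence (\ref{old}) implies (\ref{new}). \qed

\subsection{Counterexamples for Section \ref{sec:disc}}\label{ssec:counter}

In both examples $N=s=1$ and $p<1/2$ is fixed. Two unit columns with inner product $\rho\in[0,1)$ have singular values $\sqrt{1\pm\rho}$. So a matrix with distinct nonnegative unit columns satisfies the two-sided RIP with $\delta_2<1$. The integral in (\ref{G}) also gives $G(z)\le z$. For fixed $M$ and $\delta_2$, both thresholds of \cite{CRN} are therefore $O(1+\sqrt\psi)$.

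\subsubsection{The ball inclusion}
Let $A_1$ have columns $(1,0)^{\mathrm T}$, $(0,1)^{\mathrm T}$, and $(1,1)^{\mathrm T}/\sqrt2$. Put $\tilde x=\theta(0,0,1)^{\mathrm T}$ and $x=\theta(1,1,0)^{\mathrm T}/\sqrt2$. As $\theta\to\infty$, the conditions on $\gamma(\tilde x)=\theta$ hold with probability tending to one. Since $A_1x=A_1\tilde x$, each confidence set contains $x$ whenever it contains $\tilde x$. Yet $\|x-\tilde x\|_2=\sqrt2\,\theta>\gamma(\tilde x)$.

\subsubsection{The printed constants}
For $y\sim\mathrm{Poisson}(\lambda)$ we have $\E[I(y||\lambda)]=\lambda\left(\E[\log(y+1)]-\log\lambda\right)$. At $\lambda=4/3$, the nine-term sum $\sum_{n=1}^9\lambda^n\log(n+1)/n!$ exceeds $2.74217$, while $e^{-\lambda}>0.263597$ and $\log\lambda<0.287683$. Hence $\E[I(y||4/3)]>0.58019$.

Now use (\ref{epsML}) with $C_\mu=0.5801$ and any fixed $C_{\sigma^2}$. For $M\ge3$ let $\lambda_1=(L,\frac43,\dots,\frac43)^{\mathrm T}\in\mathbb{R}^M$ and $\tilde x=(\|\lambda_1\|_2,0,\dots,0)^{\mathrm T}$. Let the first column of $A_1$ be $\lambda_1/\|\lambda_1\|_2$. For the other columns take distinct nonnegative unit vectors, independent of $L$, that span the subspace with first coordinate zero. Then $\delta_2$ stays bounded away from $1$ as $L\to\infty$, and $\gamma(\tilde x)\ge L$. So we can choose $L=L(M)$ such that (\ref{old}) holds with probability at least $1-1/M$.

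Any $x\ge0$ with the true support has $A_1x=t\lambda_1$ for some $t>0$, and
\[
I(y_1||t\lambda_1)=I(y_1||\lambda_1)-I(\psi||\Lambda)+I(\psi||t\Lambda)\ge I(y_1||\lambda_1)-I(\psi||\Lambda).
\]
Apply the law of large numbers to the last $M-1$ entries of $y_1$, and Markov's inequality with $\E[I(\psi||\Lambda)]\le2$. They show that the right side exceeds $0.58015M$ with probability tending to one as $M\to\infty$. But $\epsilon_{ML}=0.5801M+O(\sqrt M)$. Thus, with probability tending to one, (\ref{old}) holds and no vector with the true support is feasible.

\end{document}
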